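\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\overline{\alpha}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact convergence rates of the online inertial three-operator splitting algorithm with applications to image inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Convergence of an inertial splitting algorithm is often enforced by the online rule $\alpha_k=\min\{\ab,\,1/(k^2\|z^k-z^{k-1}\|^2)\}$. We determine what this safeguard does to the rate of convergence at a regular solution in finite dimensions, where the algorithm without inertia converges linearly. For all but finitely many caps $\ab$ there are only two behaviours: either the safeguard eventually switches off and the convergence is linear, or it never does and the error is of exact order $1/k$. An explicit threshold, computed from the complex spectrum of the Jacobian, separates them. Below it, arbitrary inertial parameters preserve linear convergence. Above it, the slow behaviour is stable and the linear one is destroyed by almost every small perturbation of late iterates. If the destabilized eigenvalues are real and semisimple, then $\alpha_k$ converges to a critical value, and we find the exact constant in the $1/k$ law. We verify this spectral condition for nonnegative image inpainting with nuclear norm regularization. The results offer an explanation for an experiment of Cui, Tang and Yang in which the online rule took $980$ iterations instead of $51$.

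\section{Introduction}

Many problems of image processing and machine learning are solved by splitting a monotone inclusion
\begin{equation}\label{inclusion}
\textrm{find } x\in\R^n \textrm{ such that } 0\in Ax+Bx+Cx,
\end{equation}
where $A$ and $B$ are maximally monotone and $C$ is $\beta$-cocoercive. The three-operator splitting algorithm of Davis and Yin \cite{DY} iterates the operator
\begin{equation}\label{def-S}
S=(1-\lambda)I+\lambda T,\qquad T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}),
\end{equation}
with $\gamma,\lambda>0$. Forward-backward and Douglas-Rachford splitting are special cases. Cui, Tang and Yang \cite{CTY} studied the inertial version
\begin{equation}\label{inertial}
z^{k+1}=S\big(z^k+\alpha_k(z^k-z^{k-1})\big).
\end{equation}

There are two standard ways to make (\ref{inertial}) converge. One restricts the parameters in advance, as in Bo\c{t}, Csetnek and Hendrich \cite{BCH}. The other is due to Alvarez and Attouch \cite{AA} and was extended by Maing\'e \cite{Mainge} and by Lorenz and Pock \cite{LP}. It allows any $\alpha_k\in[0,\ab]$ with $\ab<1$, provided that $\sum_k\alpha_k\|z^k-z^{k-1}\|^2<+\infty$. This condition is enforced by an online rule
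\begin{equation}\label{rule}
\alpha_k=\min\Big\{\ab,\ \Big(\frac{\eps_k}{\|z^k-z^{k-1}\|}\Big)^p\Big\},
\end{equation}
see for example \cite[Remark 2.2]{LFP}. The choice in \cite{CTY} is $p=2$ and $\eps_k=1/k$.

Cui, Tang and Yang noted that this rule is rarely tested, and they ran it on an inpainting problem. In most of their experiments its iteration count is close to that of the algorithm without inertia. One entry of \cite[Table 2]{CTY}, which is not discussed there, is different. The count is $51$ without inertia, $51$ with an admissible constant inertia, and $980$ with the online rule. This raises a question that the convergence theorems do not address: \emph{when the underlying algorithm converges linearly, how fast does the online rule converge, and what inertia does it end up using?}

The closest earlier results concern prescribed parameters. Liang, Fadili and Peyr\'e \cite{LFP} proved local linear convergence of inertial forward-backward methods by linearizing at the limit of the parameters. Maul\'en, Fierro and Peypouquet \cite{MFP} obtained linear rates under a priori parameter restrictions. Iutzeler and Hendrickx \cite{IH} computed the effect of a constant inertia on each eigenvalue, observed that it is harmful for negative ones, and designed different online methods with restarts. Poon and Liang \cite{PL} showed that inertia can fail to accelerate spiralling trajectories. These results do not describe the feedback loop (\ref{inertial})--(\ref{rule}), in which $\alpha_k$ need not converge at all. The mechanism that we find is related to the ``edge of stability'' in machine learning, where two-cycles have been established for normalized gradient descent \cite{ALP}, sharpness-aware minimization \cite{BLB} and Adam \cite{FY}. Those works concern gradient methods and symmetric Hessians. Here the feedback acts on the inertia, and the Jacobian may be nonnormal with complex spectrum.

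The purpose of this paper is to answer the question above. To each eigenvalue $m$ of the Jacobian $S'(z^*)$ we attach a critical inertia $a(m)$, and we let $\alpha_*$ be the least of these. We prove the following.

\noindent (i) Every sequence with $\limsup\alpha_k<\alpha_*$ preserves local linear convergence, however it oscillates (Theorem \ref{thm-linear}).

\noindent (ii) A run of the online rule either converges linearly or \emph{locks}, which means that its error is bounded above and below by positive multiples of $\eps_k$ (Theorem \ref{thm-dichotomy}). If $\ab>\alpha_*$, then locking is the typical behaviour (Theorem \ref{thm-generic}).

\noindent (iii) If the eigenvalues with $a(m)<\ab$ are real and semisimple, then every locked run satisfies $\alpha_k\to a(m)$ and $\|z^k-z^*\|\sim\frac12a(m)^{-1/p}\eps_k$ for one of them (Theorem \ref{thm-exact}).

\noindent Thus the sequence $\eps_k$, which was introduced only to make a series converge, can become the exact rate of the algorithm.

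Section 2 contains the definitions and the technical lemmas. Section 3 proves the main theorems and gives a modification of the rule that does not lock. Section 4 treats constrained image inpainting and returns to the experiments of \cite{CTY}. We end with conclusions and open questions.

\section{Preliminaries}

We use the terminology of \cite{BC}. The norm $\|\cdot\|$ is Euclidean and $J_{\gamma A}=(I+\gamma A)^{-1}$. Linear convergence means R-linear convergence. We write $b_k\asymp c_k$ if $b_k/c_k$ lies between two positive constants for all large $k$. Null sets refer to Lebesgue measure. Throughout the paper,
\begin{equation}\label{standing}
0<\ab<1,\qquad 1\le p\le2,\qquad \eps_k>0,\qquad \eps_k\to0,\qquad \eps_{k+1}/\eps_k\to1.
\end{equation}
A \emph{run} is a sequence generated by (\ref{inertial}) and (\ref{rule}), with $\alpha_k=\ab$ when $z^k=z^{k-1}$. It may be started at any time $l\ge1$ from a pair $(z^l,z^{l-1})$; \emph{initial pairs} are those with $l=1$. Since $p\ge1$, every run satisfies
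\begin{equation}\label{kick}
\alpha_k\|z^k-z^{k-1}\|\le\eps_k.
\end{equation}
The operator $S$ is Lipschitz continuous for all $\gamma,\lambda>0$.

\begin{lemma}[\cite{DY}]\label{lem-DY}
The solution set of (\ref{inclusion}) is $J_{\gamma B}(\mathrm{Fix}\,T)$. If $0<\gamma<2\beta$, then $T$ is $\frac{2\beta}{4\beta-\gamma}$-averaged.
\end{lemma}

\begin{definition}
A fixed point $z^*$ of $S$ is called regular if $S$ is differentiable at $z^*$ and all eigenvalues of $M=S'(z^*)$ have modulus less than one.
\end{definition}

Our theorems concern runs that converge to a regular fixed point. In the usual parameter range this is a mild requirement.

\begin{proposition}\label{prop-regular}
Let $0<\gamma<2\beta$ and $0<\lambda<2-\gamma/(2\beta)$.

\noindent\emph{(i)} If $S$ is differentiable at a fixed point $z^*$ and $I-S'(z^*)$ is invertible, then $z^*$ is regular and every run converges to $z^*$.

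\noindent\emph{(ii)} For almost every $e\in\R^n$, all fixed points become regular when $A$ is replaced by $x\mapsto A(x-e)-e/\gamma$.
\end{proposition}

\begin{proof}
(i) The operator $S$ is averaged, and so is $M$. As $M$ fixes no nonzero vector, $\|M\|<1$. Thus $z^*$ is regular and isolated in the convex set $\mathrm{Fix}\,S$, so it is the only fixed point. Let $\rho>0$. By averagedness and compactness there is $\delta\in(0,\rho]$ with $\|Sz-z^*\|\le\|z-z^*\|-\delta$ on the sphere $\|z-z^*\|=\rho$. Comparing a point outside the sphere with its radial projection extends this inequality to $\|z-z^*\|\ge\rho$. By (\ref{kick}), $\|z^{k+1}-z^*\|\le\|Sz^k-z^*\|+\eps_k$. Since eventually $\eps_k\le\delta/2$, we get $\limsup\|z^k-z^*\|\le2\rho$.

(ii) The replacement turns $T$ into $T+e$, whose fixed points solve $(I-T)z=e$. By Rademacher's theorem and the area formula \cite{EG}, the Lipschitz map $I-T$ sends the set where it has no invertible derivative to a null set. Now apply (i).
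\end{proof}

Along an eigenvalue $m\in\mathbb C$, the linearization of (\ref{inertial}) is
\begin{equation}\label{scalar}
\xi_{k+1}=m\big(\xi_k+\alpha_k(\xi_k-\xi_{k-1})\big).
\end{equation}
Its transition matrix and characteristic polynomial are
$$
L(m,\alpha)=\begin{pmatrix}(1+\alpha)m&-\alpha m\\1&0\end{pmatrix},\qquad
\chi_{m,\alpha}(r)=r^2-(1+\alpha)mr+\alpha m.
$$
We define the block matrix $L(M,\alpha)$ in the same way. Its eigenvalues are the roots of $\chi_{m,\alpha}$, where $m$ ranges over the spectrum $\sigma(M)$.

\begin{definition}
Let $|m|<1$. The critical inertia $a(m)$ is the least $a\in(0,1)$ for which $\chi_{m,a}$ has a root of modulus one, and $a(m)=1$ if there is no such $a$. At a regular fixed point we put $\alpha_*=\min_{m\in\sigma(M)}a(m)$. The cap $\ab$ is called noncritical if $\ab\ne a(m)$ for all $m\in\sigma(M)$.
\end{definition}

At most $n$ caps are critical. By continuity, both roots of $\chi_{m,\alpha}$ lie in the open unit disc when $0\le\alpha<a(m)$. For real $m$ the only possible root of modulus one is $-1$, and therefore
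\begin{equation}\label{a-real}
a(m)=1\ \textrm{ for } -\tfrac13\le m<1,\qquad a(-\mu)=\frac{1-\mu}{2\mu}\ \textrm{ for } \tfrac13<\mu<1.
\end{equation}

For general matrices, stability of each factor says little about a product. The next two lemmas show that for (\ref{scalar}) the number $a(m)$ is a threshold for variable parameters as well.

\begin{lemma}\label{lem-stable}
Let $|m|<1$ and $0<b<a(m)$. There are $K>0$ and $\theta\in(0,1)$ such that $\|L(m,\alpha_k)\cdots L(m,\alpha_1)\|\le K\theta^k$ for all $k$ and all $\alpha_1,\dots,\alpha_k\in[0,b]$.
\end{lemma}

\begin{proof}
Let $r_1,r_2$ be the roots of $\chi_{m,b}$, and let $\{\pi_j\}$ solve (\ref{scalar}) with constant inertia $b$ and $\pi_0=1$, $\pi_1=m$. The sums $h_j=\sum_{i=0}^jr_1^ir_2^{j-i}$, with $h_{-1}=0$, solve the same recurrence, and $\pi_j=h_j-bmh_{j-1}$. For $j\ge1$ we have $(1+b)mh_{j-1}=h_j+r_1r_2h_{j-2}$, so
\begin{equation}\label{pi}
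(1+b)\pi_j=h_j-br_1r_2h_{j-2}=r_1^j+r_2^j+(1-b)\sum_{i=1}^{j-1}r_1^ir_2^{j-i}.
\end{equation}
Put $x=|r_1|$ and $y=|r_2|$. Then $x,y<1$ and $xy=b|m|\le b$. We have $x^l+y^l\le1+(xy)^l$, strictly if $l\ge1$. Factoring out a power of $xy$ gives $x^iy^{j-i}+x^{j-i}y^i\le b^i+b^{j-i}$ for $0\le i\le j$, strictly if $i=0$. Hence (\ref{pi}) yields
$$
(1+b)|\pi_j|<1+b^j+(1-b)\sum_{i=1}^{j-1}b^i=1+b.
$$
So $|\pi_j|<1$ for every $j\ge1$. Write $L_b=L(m,b)$ and $L_0=L(m,0)$. Since $x,y<1$, we can choose $\theta<1$ and $K_0\ge1$ with $|\pi_j|\le\theta^j$ and $\|L_b^j\|\le K_0\theta^j$ for all $j\ge0$.

The product in the lemma is affine in each $\alpha_j$, so it suffices to bound it for $\alpha_j\in\{0,b\}$. As $L_0=(m,1)^{\top}(1,0)$, we have $L_0L_b^{j-1}L_0=\pi_jL_0$. A product of length $k$ is therefore either $L_b^k$ or of the form $\pi_{j_1}\cdots\pi_{j_s}L_b^iL_0L_b^l$ with $j_1+\dots+j_s+i+l=k-1$. The bound follows.
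\end{proof}

A solution of (\ref{scalar}) is \emph{started from rest at time $l$} if $\xi_l=\xi_{l-1}\ne0$. The invariant sector in the next proof is a device from the theory of Stieltjes continued fractions \cite{Wall}. The main point is the identity (\ref{energy}).

\begin{lemma}\label{lem-unstable}
Let $|m|<1$, $a=a(m)<1$ and $\{\alpha_k\}_{k\in\Z}\subset[0,1]$. Every sequence of times tending to $-\infty$ has a subsequence along which the solutions started from rest, normalized by $\xi_0=1$, converge pointwise to a solution $\{\zeta_k\}_{k\in\Z}$ of (\ref{scalar}). Any such limit has the following properties.

\noindent\emph{(i)} $\zeta_k\ne0$ and $\zeta_k\ne\zeta_{k-1}$ for all $k$.

\noindent\emph{(ii)} If $\liminf_{k\to+\infty}\alpha_k>a$, then $|\zeta_k|\to+\infty$ as $k\to+\infty$.

\noindent\emph{(iii)} Every solution that is bounded on $\Z$ is a multiple of $\{\zeta_k\}$.
\end{lemma}

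\begin{proof}
Let $r$ be a root of $\chi_{m,a}$ with $|r|=1$. Then $m\ne0$ and $r\ne1$. After complex conjugation if necessary, $r=e^{i\omega}$ with $0<\omega\le\pi$. Put $q=1/r$ and $c=1-aq$. The equation $\chi_{m,a}(r)=0$ gives
\begin{equation}\label{nu}
m(c+a)=r,\qquad \nu:=1-\frac1m=(1-q)c.
\end{equation}
Both $\arg(1-q)$ and $\arg c$ belong to $[0,\pi/2)$, so their sum $\psi=\arg\nu$ belongs to $[0,\pi)$. Let $\Sigma=\{w\ne0:0\le\arg w\le\psi\}$.

Suppose that $\xi_k\ne0$ and $w_k:=(\xi_k-\xi_{k-1})/\xi_k\in\Sigma\cup\{0\}$. Then
\begin{equation}\label{riccati}
\xi_{k+1}=m(1+\alpha_kw_k)\xi_k\ne0,\qquad w_{k+1}=\frac{\nu+\alpha_kw_k}{1+\alpha_kw_k}.
\end{equation}
If $\alpha_kw_k=0$, then $w_{k+1}=\nu$. Otherwise the numerator has its argument in $[\arg w_k,\psi]$ and the denominator has its argument in $[0,\arg w_k]$. In both cases $w_{k+1}\in\Sigma$. Since $|w+w'|\ge\cos(\psi/2)(|w|+|w'|)$ on $\Sigma\cup\{0\}$,
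$$
\cos(\psi/2)\min\{1,|\nu|\}\le|w_{k+1}|\le\frac{\max\{1,|\nu|\}}{\cos(\psi/2)}.
$$
Thus, after a start from rest, $w_k$ stays in a fixed compact set $W\subset\Sigma$, and $|\xi_{k+1}/\xi_k|$ stays between two positive constants. A diagonal argument gives the limit $\{\zeta_k\}$. Its ratios, again denoted by $w_k$, lie in $W$. This proves (i).

Define $V_k=c\zeta_k+a(\zeta_k-\zeta_{k-1})=(c+aw_k)\zeta_k$. By (\ref{nu}) and (\ref{riccati}),
$$
V_{k+1}=(c+a)\zeta_{k+1}-a\zeta_k=\big(r(1+\alpha_kw_k)-a\big)\zeta_k=r(c+\alpha_kw_k)\zeta_k.
$$
The argument of $g_k=c/w_k$ lies in $[-\arg(1-q),\arg c]$. Hence $g_k$ stays in a compact subset of the open right half-plane. It follows that $|V_k|$, $|\zeta_k|$ and $|\zeta_{k-1}|$ are comparable uniformly in $k\in\Z$, and that
\begin{equation}\label{energy}
\frac{|V_{k+1}|}{|V_k|}=\frac{|g_k+\alpha_k|}{|g_k+a|},\qquad \re g_k>0.
\end{equation}
So $|V_k|$ increases exactly at the steps with $\alpha_k>a$. At these steps $|g_k+\alpha_k|^2-|g_k+a|^2\ge\alpha_k^2-a^2$, which gives (ii).

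Finally, let $\{\xi_k\}$ be a bounded solution and put $D_k=\xi_k\zeta_{k-1}-\xi_{k-1}\zeta_k$. Then $D_{k+1}=\alpha_kmD_k$. Since $|g_k+\alpha_k|\ge\alpha_k|g_k+1|\ge\alpha_k|g_k+a|$, the identity (\ref{energy}) gives $|D_{k+1}/V_{k+1}|\le|m|\,|D_k/V_k|$. But $D_k/V_k$ is bounded on $\Z$ and $|m|<1$. Hence $D_k=0$ for all $k$, which is (iii).
\end{proof}

\begin{remark}\label{rem-roots}
Let $a(m)<\alpha<1$. A root $r$ of $\chi_{m,\alpha}$ of modulus one would give a bounded solution $r^k$, contrary to (ii) and (iii). So there is no such root, and by (ii) there is a root of modulus greater than one.
\end{remark}

\begin{lemma}\label{lem-vector}
Let $M$ be a matrix with spectrum in the open unit disc, and let $\{\alpha_k\}_{k\in\Z}\subset[0,b]$ with $b<1$. Let $\{v_k\}_{k\in\Z}$ be a bounded solution, not identically zero, of
$$
v_{k+1}=M\big(v_k+\alpha_k(v_k-v_{k-1})\big).
$$
Then $v_k\ne0$ and $v_k\ne v_{k-1}$ for all $k$, and $\liminf_{k\to+\infty}\alpha_k\le a(m)\le b$ for some $m\in\sigma(M)$.
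\end{lemma}

\begin{proof}
Choose a complex basis in which $M$ is upper triangular. The last coordinate of $\{v_k\}$ that is not identically zero is a bounded solution of (\ref{scalar}) for some $m\in\sigma(M)$. If $a(m)>b$, then Lemma \ref{lem-stable} makes it vanish. So $a(m)\le b$, and Lemma \ref{lem-unstable} gives the other assertions.
\end{proof}

The last lemma is the classical cone argument of stable manifold theory.

\begin{lemma}\label{lem-cone}
Let $L$ be a real square matrix, and let $E^+$ and $E^-$ be its spectral subspaces for the eigenvalues of modulus $>1$ and $\le1$. There are a norm $|\cdot|$ and $\eta>0$ such that every bounded sequence with $|\Delta_{k+1}-L\Delta_k|\le\eta|\Delta_k|$ for $k\ge l$ has components satisfying $|\Delta_k^+|\le|\Delta_k^-|$ for $k\ge l$. If $L$ has no eigenvalue of modulus one, then $\Delta_k\to0$ linearly.
\end{lemma}

\begin{proof}
Choose norms in which $L$ expands $E^+$ by a factor at least $\rho_+>1$ and has norm at most $\rho_-<\rho_+$ on $E^-$. Put $|\Delta|=\max\{|\Delta^+|,|\Delta^-|\}$ and take $\eta$ with $\rho_+-\eta>\max\{1,\rho_-+\eta\}$. The inequality $|\Delta_k^+|>|\Delta_k^-|$ would persist and force geometric growth, so it never holds. Hence $|\Delta_{k+1}|\le(\rho_-+\eta)|\Delta_k|$. In the last case we can arrange that $\rho_-+\eta<1$.
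\end{proof}

\section{The online inertial three-operator splitting algorithm}

Algorithm \ref{alg} writes out the iteration (\ref{inertial})--(\ref{rule}). We call step $k$ \emph{active} if $\alpha_k<\ab$. In this section $z^*$ is a regular fixed point and $M=S'(z^*)$. The proofs use only that $S$ is Lipschitz continuous and the assumptions stated in the theorems, so they apply to other fixed point algorithms too.

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithm}[htb]
\caption{Inertial three-operator splitting \cite{CTY} with the online rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^0,z^1\in\R^n$, $\gamma,\lambda>0$, and $\ab,p,\{\eps_k\}$ as in (\ref{standing}).\\
For $k=1,2,\dots$, do
\STATE $\alpha_k=\min\{\ab,(\eps_k/\|z^k-z^{k-1}\|)^p\}$;
\STATE $y^k=z^k+\alpha_k(z^k-z^{k-1})$;
\STATE $x_B^k=J_{\gamma B}y^k$;
\STATE $x_A^k=J_{\gamma A}(2x_B^k-y^k-\gamma Cx_B^k)$;
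\STATE $z^{k+1}=y^k+\lambda(x_A^k-x_B^k)$.
\end{algorithmic}
\end{algorithm}

The first theorem does not depend on how the inertial parameters are chosen.

\begin{theorem}\label{thm-linear}
Let $\{z^k\}$ satisfy (\ref{inertial}) with arbitrary $\alpha_k\ge0$ such that $\limsup\alpha_k<\alpha_*$. If $z^k\to z^*$, then the convergence is linear.
\end{theorem}

\begin{proof}
Fix $b$ with $\limsup\alpha_k<b<\alpha_*$, and take one $\theta<1$ in Lemma \ref{lem-stable} for all $m\in\sigma(M)$. Then
$$
|\xi|_m=\sup\big\{\theta^{-k}\|L(m,b_k)\cdots L(m,b_1)\xi\|:k\ge0,\ b_j\in[0,b]\big\}
$$
is a norm on $\mathbb C^2$ in which every $L(m,\alpha)$ with $\alpha\in[0,b]$ has norm at most $\theta$. Put $M$ in Jordan form with off-diagonal entries $0$ or $\eta$, and take the maximum of these norms over the coordinates. For small $\eta$, all the matrices $L(M,\alpha)$ with $\alpha\in[0,b]$ have norm at most $(1+\theta)/2$. The errors $\Delta_k=(z^k-z^*,z^{k-1}-z^*)$ satisfy
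\begin{equation}\label{linearized}
\Delta_{k+1}=L(M,\alpha_k)\Delta_k+o(\|\Delta_k\|),
\end{equation}
and the conclusion follows.
\end{proof}

By Remark \ref{rem-roots}, every constant inertia in $(\alpha_*,1)$ makes $z^*$ linearly unstable. The online rule still converges for such a cap, by Proposition \ref{prop-regular}. Our main theorem describes how.

\begin{theorem}\label{thm-dichotomy}
Let $\ab$ be noncritical. For every run converging to $z^*$, exactly one of the following holds.

\noindent\emph{(a)} Only finitely many steps are active, and $z^k\to z^*$ linearly.

\noindent\emph{(b)} Infinitely many steps are active, the gaps between them are bounded, and
\begin{equation}\label{locked}
\|z^k-z^*\|\asymp\|z^k-z^{k-1}\|\asymp\|x_A^k-x_B^k\|\asymp\eps_k.
\end{equation}
Moreover, there is $m\in\sigma(M)$ with
\begin{equation}\label{bracket}
\liminf\alpha_k\le a(m)\le\limsup\alpha_k.
\end{equation}
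In case \emph{(b)} we say that the run locks. If $\ab<\alpha_*$, then no run locks.
\end{theorem}

\begin{proof}
\emph{Step 1: the rescaled error is bounded.} Put $u_k=(z^k-z^*)/\eps_k$. By regularity there are a norm $\|\cdot\|_M\le\|\cdot\|$, $\theta_0<1$ and $\rho>0$ such that $\|Sz-z^*\|_M\le\theta_0\|z-z^*\|_M$ whenever $\|z-z^*\|_M\le2\rho$. Fix $\theta\in(\theta_0,1)$ and $R=1/(1-\theta)$. Choose $k_1\ge2$ such that $R\eps_k\le\rho$ and $\theta_0\eps_k/\eps_{k+1}\le\theta$ for $k\ge k_1$. If $k\ge k_1$ and $\|z^k-z^*\|_M\le\rho$, then (\ref{kick}) gives
$$
\|u_{k+1}\|_M\le\theta(\|u_k\|_M+1).
$$
Call a run \emph{captured at time $l$} if $l\ge k_1$ and $\|u_l\|_M\le R$. Such a run satisfies $\|u_k\|_M\le R$ for all $k\ge l$, so it converges to $z^*$. Conversely, every run converging to $z^*$ has $\limsup\|u_k\|_M\le\theta R<R$.

\emph{Step 2: limit orbits.} Consider runs $\{u_k^{(j)}\}$, $j=1,2,\dots$, not necessarily distinct and captured at times $l_j$. Let $k_j-l_j\to+\infty$. Along a subsequence, $u^{(j)}_{k_j+k}$ converges to some $v_k$ for every $k\in\Z$. We call the bounded sequence $\{v_k\}$ a \emph{limit orbit}. Let $\Phi(s)=\min\{\ab,s^{-p}\}$, which is continuous on $[0,+\infty)$. We have
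$$
\alpha_k=\Phi\Big(\Big\|u_k-\frac{\eps_{k-1}}{\eps_k}u_{k-1}\Big\|\Big),\qquad z^{k+1}-z^*=M(y^k-z^*)+o(\eps_k),
$$
where the remainder is uniform over runs captured by time $k$. Since $\eps_{k+1}/\eps_k\to1$, every limit orbit satisfies
\begin{equation}\label{limit}
v_{k+1}=M\big(v_k+\widehat\alpha_k(v_k-v_{k-1})\big),\qquad \widehat\alpha_k=\Phi(\|v_k-v_{k-1}\|)=\lim_j\alpha^{(j)}_{k_j+k}.
\end{equation}

\emph{Step 3: a late active step is followed by another.} We claim that there is an integer $N$, independent of the run and of $l$, with the following property.
\begin{quote}
$(\ast)$ If a run is captured at time $l$ and a step $k\ge l+N$ is active, then one of the steps $k+1,\dots,k+N$ is active.
\end{quote}
Otherwise, for every $j$ there is a run captured at a time $l_j$ with an active step $k_j\ge l_j+j$ followed by $j$ inactive steps. A corresponding limit orbit has $\|v_0-v_{-1}\|\ge\ab^{-1/p}$ and $\widehat\alpha_k=\ab$ for all $k\ge1$. Lemma \ref{lem-vector} with $b=\ab$ then gives an eigenvalue with $a(m)=\ab$. This contradicts the assumption on the cap.

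\emph{Step 4: the two cases.} Fix a run converging to $z^*$. Suppose that it has finitely many active steps. Then (\ref{linearized}) holds with $\alpha_k=\ab$ for large $k$. By Remark \ref{rem-roots}, $L(M,\ab)$ has no eigenvalue of modulus one, so Lemma \ref{lem-cone} gives (a).

Suppose that it has infinitely many active steps. By $(\ast)$ their gaps are bounded, so no limit orbit of this run vanishes identically. By Lemma \ref{lem-vector}, each of them has $v_0\ne0$ and $v_0\ne v_{-1}$. Hence $\liminf\|u_k\|>0$ and $\liminf\|u_k-u_{k-1}\|>0$. Together with Step 1 this gives $\|z^k-z^*\|\asymp\|z^k-z^{k-1}\|\asymp\eps_k$. As $z^{k+1}=Sy^k$ and $S$ is Lipschitz continuous, also $\|y^k-z^*\|\asymp\eps_k$. Since $M-I$ is invertible, the relation
$$
\lambda(x_A^k-x_B^k)=(M-I)(y^k-z^*)+o(\eps_k)
$$
completes (\ref{locked}). Finally, every $\widehat\alpha_k$ is a cluster point of $\{\alpha_k\}$. Lemma \ref{lem-vector} with $b=\limsup\alpha_k$ gives (\ref{bracket}), which implies $\alpha_*\le\ab$.
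\end{proof}

Above the threshold, case (a) is exceptional.

\begin{theorem}\label{thm-generic}
Let $\ab>\alpha_*$ be noncritical, and let $S$ be continuously differentiable near $z^*$.

\noindent\emph{(i)} The initial pairs whose runs lock at $z^*$ form an open set.

\noindent\emph{(ii)} There is $\delta>0$ such that, for every large $l$ and almost every pair $(z^l,z^{l-1})$ within distance $\delta\eps_l$ of $(z^*,z^*)$, the run started from this pair at time $l$ locks. In particular, a run of type \emph{(a)} locks after almost every sufficiently small perturbation of a sufficiently late pair of iterates.

\noindent\emph{(iii)} Suppose that $p>1$ and that the preimage under $S$ of every null set is null. Then the initial pairs of the runs of type \emph{(a)} form a null set.
\end{theorem}

\begin{proof}
(i) A locked run has $\|u_l\|_M<R$ for some $l\ge k_1$, and it has an active step $k\ge l+N$. Both properties persist under small changes of the initial pair. By $(\ast)$ they imply locking.

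(ii) Let $F(z,z')=(S(z+\ab(z-z')),z)$. Its derivative at $(z^*,z^*)$ is $L=L(M,\ab)$, for which $E^+\ne\{0\}$ by Remark \ref{rem-roots}. In the notation of Lemma \ref{lem-cone}, let $U$ be a ball about $(z^*,z^*)$ on which $F-L$ is $\eta$-Lipschitz. Let $Z$ be the set of points whose forward orbits under $F$ stay in $U$. Applying the lemma to the difference of two such orbits shows that $Z$ is a Lipschitz graph over a subset of $E^-$. So $Z$ is null.

Since $S$ is Lipschitz continuous and the ratios $\eps_k/\eps_{k+1}$ are bounded above and away from zero, $\max\{\|u_k\|,\|u_{k-1}\|\}$ grows by at most a fixed factor per step. Hence, for small $\delta$ and $l\ge k_1$, the runs in (ii) are captured at time $l$ and their steps $l,\dots,l+N$ are inactive. If such a run does not lock, then by $(\ast)$ it has no active step at all. It is then an orbit of $F$, and it stays in $U$ when $l$ is large. So it starts in $Z$. The last assertion follows because a linearly convergent run has error $o(\eps_l)$.

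(iii) Step $k$ is the map $(z,z')\mapsto(S(z+\phi_k(z-z')),z)$, where $\phi_k(d)=\Phi(\|d\|/\eps_k)d$. For $p>1$, the map $\phi_k$ is a local diffeomorphism off a sphere. By Fubini's theorem, preimages of null sets under each step are null. Every run of type (a) reaches $Z$ after finitely many steps, which proves the claim.
\end{proof}

\begin{remark}
The assumption on null sets holds if $S$ is affine and invertible. It also holds for all $A,B,C$ if $\gamma<2\beta$ and $\lambda<1-\gamma/(4\beta)$, because $S$ is then $\theta$-averaged with $\theta<1/2$ and $\|Sx-Sy\|\ge(1-2\theta)\|x-y\|$. Parts (i) and (ii) need no such assumption.
\end{remark}

For real eigenvalues we can determine the limiting behaviour completely.

\begin{theorem}\label{thm-exact}
Let $\ab$ be noncritical, and assume that all $m\in\sigma(M)$ with $a(m)<\ab$ are real and semisimple. For every locked run there is such an eigenvalue $-\mu$ for which, with $a=(1-\mu)/(2\mu)$,
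\begin{equation}\label{exact}
\alpha_k\to a,\qquad \frac{\|z^k-z^{k-1}\|}{\eps_k}\to a^{-1/p},\qquad \frac{\|z^k-z^*\|}{\eps_k}\to\frac12a^{-1/p}.
\end{equation}
Moreover, $u_k=(z^k-z^*)/\eps_k$ satisfies $u_k+u_{k-1}\to0$ and $(M+\mu I)u_k\to0$. If these eigenvalues are simple and all assumptions of Theorem \ref{thm-generic}\emph{(iii)} hold, then the initial pairs of the locked runs with $a\ne\alpha_*$ form a null set.
\end{theorem}

\begin{proof}
By (\ref{a-real}), the eigenvalues in question are $-\mu_1<\dots<-\mu_s<0$. Let $\Pi_1,\dots,\Pi_s$ be their spectral projections. Fix a locked run.

\emph{Step 1: one eigenvalue survives.} Let $\{v_k\}$ be a limit orbit of the run. Lemma \ref{lem-vector}, applied on the complementary spectral subspace, shows that $v_k=\sum_i\Pi_iv_k$. By semisimplicity and Lemma \ref{lem-unstable}, $\Pi_iv_k=\zeta^{(i)}_k\Pi_iv_0$, where we construct all the $\zeta^{(i)}$ from one sequence of starting times. The ratios $t^{(i)}_k=-\zeta^{(i)}_k/\zeta^{(i)}_{k-1}$ satisfy
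$$
t^{(i)}_{k+1}=\mu_i\big(1+\widehat\alpha_k+\widehat\alpha_k/t^{(i)}_k\big).
$$
After a start from rest the first ratio is $\mu_i$. Induction then gives, for $i<j$,
$$
\mu_i\le t^{(i)}_k\le3,\qquad t^{(i)}_k-t^{(j)}_k\ge\mu_i-\mu_j,\qquad t^{(i)}_k/\mu_i\le t^{(j)}_k/\mu_j.
$$
Indeed, each of the last two inequalities at time $k$ implies the other at time $k+1$. They pass to the limits $\zeta^{(i)}$. So there is $\varrho>1$, independent of the limit orbit, with $t^{(i)}_k\ge\varrho\,t^{(j)}_k$ for all $i<j$ and $k\in\Z$.

Let $i$ be the first index for which $\Pi_iu_k\not\to0$, and put
$$
f_k=\frac{\|\Pi_iu_k\|}{\sum_{j\ge i}\|\Pi_ju_k\|},\qquad \Gamma(f)=\frac{\varrho f}{\varrho f+1-f}.
$$
By (\ref{locked}), the denominator of $f_k$ is bounded away from zero for large $k$, and $\limsup f_k>0$. The comparison of ratios holds on every limit orbit, and therefore $f_{k+1}\ge\Gamma(f_k)-o(1)$. The function $\Gamma$ is increasing, and $\Gamma(f)>f$ on $(0,1)$. Let $0<\delta<\min\{1/2,\limsup f_k\}$. For large $k$, the sequence $f_k$ increases by a fixed amount while it is in $[\delta,1-\delta]$, and it cannot leave $[1-\delta,1]$. Hence $f_k\to1$. With $\mu=\mu_i$, we get $(M+\mu I)u_k\to0$.

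\emph{Step 2: the amplitude converges.} Every limit orbit now has the form $v_k=\frac12a^{-1/p}(-1)^ks_ke$, where $e$ is a unit eigenvector and $s_k>0$. Since $2\mu a=1-\mu$, equation (\ref{limit}) becomes
\begin{equation}\label{amplitude}
s_{k+1}=\mu s_k+(1-\mu)\Theta\Big(\frac{s_k+s_{k-1}}2\Big),\qquad \Theta(t)=\min\Big\{\frac{\ab}{a}\,t,\ t^{1-p}\Big\}.
\end{equation}
By (\ref{locked}), there is a least $K\ge1$ such that $[1/K,K]$ contains all cluster points of $2a^{1/p}\|u_k\|$. All $s_k$ lie in this interval, and for some limit orbit $s_1$ is one of its endpoints. As $\ab>a$ and $1\le p\le2$, the function $\Theta$ maps the interval into itself. In the convex combination (\ref{amplitude}), an endpoint is attained only if both terms equal it. Applying this twice gives $s_1=s_0=s_{-1}$ and $\Theta(s_1)=s_1$. The only positive fixed point of $\Theta$ is $1$, so $K=1$. Thus $s_k\equiv1$ on every limit orbit. This proves (\ref{exact}) and $u_k+u_{k-1}\to0$.

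\emph{Step 3: the typical eigenvalue.} Make the additional assumptions, and suppose that $\mu=\mu_i$ with $i>1$. The sequence $\widetilde u_k=(-1)^ku_k$ has at most two cluster points, and its increments tend to zero. So it converges to one of the two eigenvectors $e$ for $-\mu_i$ of norm $\frac12a^{-1/p}$. The pairs $(\widetilde u_k,\widetilde u_{k-1})$ evolve by maps that converge, in $C^1$ near $(e,e)$, to
$$
(u,u')\mapsto\big(-M(u+\Phi(\|u+u'\|)(u+u')),\,u\big).
$$
Here $\Phi$ is smooth near $\|2e\|$ because $a<\ab$. Let $L$ be the derivative of this map at $(e,e)$, and let $\ell$ be a left eigenvector of $M$ for $-\mu_1$. Since $\ell e=0$, the matrix $L$ acts on $(\ell u,\ell u')$ by
$$
\begin{pmatrix}\mu_1(1+a)&\mu_1a\\1&0\end{pmatrix}.
$$
This matrix has an eigenvalue greater than one, because $\mu_1(1+2a)=\mu_1/\mu_i>1$. As in the proof of Theorem \ref{thm-generic}, Lemma \ref{lem-cone} shows that, for each large $l$, the pairs at time $l$ whose orbits stay in a small fixed ball about $(e,e)$ form a null set. Its preimage at the initial time is null. The union over $l$, $i$ and $e$ is countable, which completes the proof.
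\end{proof}

Locking is not confined to negative eigenvalues or long gradient steps. The following examples show this, and also that (\ref{bracket}) cannot in general be improved to convergence of $\{\alpha_k\}$.

\begin{example}\label{ex-DR}
Let $A$ and $B$ be the normal cones of two lines in $\R^2$ that meet at the origin at an angle $\vartheta$, with $0<\tan\vartheta<2$. Let $C=0$ and $\lambda=1$. The Douglas-Rachford operator $S$ is $\cos\vartheta$ times a rotation by $\vartheta$, so its eigenvalues satisfy $1-1/m=\pm i\tan\vartheta$. If $1/3<a<1$, $|q|=1$ and $\re q=(1-a)/(2a)$, then $(1-q)(1-aq)=\pm i\sqrt{(3a-1)(a+1)}$. By (\ref{nu}) and Remark \ref{rem-roots},
$$
\alpha_*=\frac{\sqrt{4+3\tan^2\vartheta}-1}{3}.
$$
So for $p>1$, any cap $\ab>1/3$ and all small $\vartheta$, almost every run locks.
\end{example}

\begin{example}\label{ex-nonnormal}
Let $B=C=0$, $\lambda=1$, $p>1$, $\ab>1/3$ and $\gamma A=\left(\begin{smallmatrix}\delta&-t\\t&0\end{smallmatrix}\right)$, so that $M=(I+\gamma A)^{-1}$. For $\delta=0$ the eigenvalues are those of Example \ref{ex-DR} with $\tan\vartheta=t$. Choose first $t>0$ and then $\delta>0$ small. Then $M$ is nonnormal with nonreal eigenvalues $m,\overline m$, we have $a=a(m)<\ab$, and almost every run locks.

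Suppose that $\{\alpha_k\}$ converges along a locked run. By (\ref{bracket}) its limit is $a$. A limit orbit then has $\|v_k-v_{k-1}\|\equiv a^{-1/p}$ and $v_k-v_{k-1}=\re(r^kw)$, where $w$ is an eigenvector for $m$ and $r$ is the root of $\chi_{m,a}$ of modulus one. So $\re(r^{2k}w^{\top}w)$ is constant. Since $M$ is nonnormal, $w^{\top}w\ne0$, and hence $r^4=1$. But $r=\pm1$ makes $m$ real, and $r=\pm i$ gives $\re(1/m)=a<1$, whereas $\re(1/m)=1+\delta/2$. Thus $\{\alpha_k\}$ converges along no locked run.
\end{example}

A small change removes locking and needs no knowledge of $M$. It keeps the bound $\alpha_k\le\min\{\ab,(\eps_k/\|z^k-z^{k-1}\|)^p\}$, on which the known convergence theorems rest.

\begin{corollary}
Fix $\tau\in(0,1)$, and modify Algorithm \ref{alg} by multiplying the cap by $\tau$ after every active step. Unless the initial cap belongs to a countable set, every run converging to $z^*$ converges linearly.
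\end{corollary}

\begin{proof}
Exclude the values $\tau^{-j}a(m)$ with $j\ge0$ and $m\in\sigma(M)$. If the cap is reduced infinitely often, then $\alpha_k\to0$ and Theorem \ref{thm-linear} applies. Otherwise $\alpha_k$ eventually equals a noncritical constant, and (\ref{linearized}) and Lemma \ref{lem-cone} apply.
\end{proof}

\section{Applications to image inpainting}

\subsection{Constrained image inpainting problem}

Let $\widehat x$ be an image observed on a set $\Omega$ of pixels, and let $P_\Omega$ set the other pixels to zero. The model tested in \cite{CTY} is
\begin{equation}\label{inpainting}
\min_{x\ge0}\ \frac12\|P_\Omega(x-\widehat x)\|_F^2+\kappa\|x\|_*,
\end{equation}
where $\kappa>0$, $\|\cdot\|_*$ is the nuclear norm and the constraint is entrywise. Here $A$ is the normal cone of the constraint set, $B=\kappa\,\partial\|\cdot\|_*$, $Cx=P_\Omega(x-\widehat x)$ and $\beta=1$. Let $z^*$ be a fixed point and $x^*=J_{\gamma B}z^*$. We assume strict complementarity:
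\begin{quote}
(SC) No singular value of $z^*$ equals $\gamma\kappa$, and no entry of $2x^*-z^*-\gamma Cx^*$ is zero.
\end{quote}
Singular value thresholding can be written as $J_{\gamma B}z=z\,\varphi(z^{\top}z)$, where $\varphi(t)=\max\{0,1-\gamma\kappa/\sqrt t\}$ and $\varphi(0)=0$. Under (SC), $\varphi$ is analytic near the spectrum of $z^{*\top}z^*$, and $J_{\gamma A}$ is linear near its argument. So $T$ is smooth near $z^*$. The derivative $J$ of $J_{\gamma B}$ at $z^*$ is symmetric with $0\preceq J\preceq I$, because a proximity operator is a nonexpansive gradient of a convex function.

Divide the pixels into three classes. The first consists of those where $2x^*-z^*-\gamma Cx^*$ is negative. The remaining missing pixels form the second class, and the remaining observed pixels form the third. Differentiating (\ref{def-S}) gives
\begin{equation}\label{jacobian}
T'(z^*)=Q+GJ,
\end{equation}
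where $Q$ is the projection onto the first class, and $G$ is diagonal with entries $-1$, $1$ and $1-\gamma$ on the three classes.

\subsection{The spectrum and the rate of convergence}

The matrix (\ref{jacobian}) need not be normal and may have nonreal eigenvalues. However, these cannot leave the Douglas-Rachford disc.

\begin{lemma}\label{lem-spectrum}
Let $0<\gamma<2$. Every eigenvalue $t$ of (\ref{jacobian}) either satisfies $|t-\frac12|\le\frac12$, or is real and semisimple with $1-\gamma\le t<0$.
\end{lemma}

\begin{proof}
First let $\gamma\ne1$. Then $G^{-1}(Q+GJ)=J-Q$ is symmetric. Let $v\ne0$ be an eigenvector for $t$, so that $Jv=Qv+tG^{-1}v$. Let $N_1,N_2,N_3$ be its squared norms on the three classes, and put $[v]=v^*G^{-1}v=-N_1+N_2+N_3/(1-\gamma)$. From $J\succeq J^2$ we obtain
\begin{equation}\label{quadratic}
N_1+t[v]=v^*Jv\ge\|Jv\|^2=|1-t|^2N_1+|t|^2\Big(N_2+\frac{N_3}{(1-\gamma)^2}\Big).
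\end{equation}
If $t$ is not real, then $[v]=0$, and (\ref{quadratic}) forces $N_1>0$. Since $|1-\gamma|<1$, the last bracket is at least $N_2+N_3/(1-\gamma)=N_1$. Hence $|1-t|^2+|t|^2\le1$, that is, $|t-\frac12|\le\frac12$.

If $t$ is real, then (\ref{quadratic}) reads
$$
t(1-t)(N_1+N_2)+\frac{t(1-\gamma-t)}{(1-\gamma)^2}N_3\ge0,
$$
so $\min\{0,1-\gamma\}\le t\le1$. For $t<0$, (\ref{quadratic}) also gives $t[v]>0$. If an eigenvector had the form $v=(Q+GJ-tI)v'$, then symmetry would give $[v]=v^*(J-Q-tG^{-1})v'=0$. So a negative eigenvalue is semisimple.

The case $\gamma=1$ follows by letting $\gamma\uparrow1$ in $G$, with $J$ and $Q$ fixed.
\end{proof}

The bound (\ref{relaxation}) below is, with equality allowed, the usual condition for constant inertia with a relaxed firmly nonexpansive operator, compare \cite[Lemma 5]{IH}. It does not involve $\gamma$.

\begin{theorem}\label{thm-inpainting}
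Consider (\ref{inpainting}) with $0<\gamma<2$ and
\begin{equation}\label{relaxation}
0<\lambda\le\frac{2(1-\ab)^2}{1-\ab+2\ab^2}.
\end{equation}
Let a run of Algorithm \ref{alg} converge to a regular fixed point $z^*$ satisfying \emph{(SC)}.

\noindent\emph{(i)} If $(\lambda\gamma-1)(1+2\ab)<1$, then the run converges linearly.

\noindent\emph{(ii)} If $\ab$ is noncritical and the run does not converge linearly, then $\lambda\gamma>1$ and (\ref{exact}) holds with
$$
\frac{2-\lambda\gamma}{2(\lambda\gamma-1)}\le a<\ab.
$$
In this case the restored images satisfy $\|x_B^k-x^*\|_F\asymp\eps_k$.
\end{theorem}

\begin{proof}
The eigenvalues of $M$ are $m=1-\lambda+\lambda t$, with $t$ as in Lemma \ref{lem-spectrum}. Suppose that $|t-\frac12|\le\frac12$ and $a=a(m)<1$. By (\ref{nu}), for some $q\ne1$ with $|q|=1$,
\begin{align*}
\frac1\lambda\le\re\frac1{1-m}&=1-\frac1{1-a}\re\Big(\frac1{1-q}-\frac a{1-aq}\Big)\\
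&<1-\frac1{1-a}\Big(\frac12-\frac a{1-a}\Big)=\frac{1-a+2a^2}{2(1-a)^2}.
\end{align*}
The last expression increases with $a$, so (\ref{relaxation}) implies $a>\ab$. Therefore every eigenvalue with $a(m)\le\ab$ comes from a semisimple $t\in[1-\gamma,0)$. By (\ref{a-real}), it is of the form $m=-\mu$ with
$$
\frac1{1+2\ab}\le\mu\le\lambda\gamma-1.
$$
In case (i) there is no such $\mu$, so $\ab<\alpha_*$ and Theorem \ref{thm-linear} applies. In case (ii), Theorems \ref{thm-dichotomy} and \ref{thm-exact} give (\ref{exact}) and the bounds on $a$. Finally, $x_B^k-x^*=J(y^k-z^*)+o(\eps_k)$. Every cluster point $v$ of the bounded sequence $(y^k-z^*)/\eps_k$ is a nonzero eigenvector of $T'(z^*)$ with $t<0$. By (\ref{quadratic}), $Jv\ne0$, which proves the last assertion.
\end{proof}

The slow case does occur, and the lower bound on $a$ is attained.

\begin{example}\label{ex-inpainting}
Take $\gamma=1.8$, $\lambda=1$, $\ab=0.2$, $p=2$ and $\eps_k=1/k$. Let $x^*\succ5I$ be a symmetric matrix with positive entries, and let $\widehat x=x^*+\kappa I$. Let $\Omega$ contain the diagonal and at least one of the pixels $(i,j)$ and $(j,i)$ for all $i\ne j$. Then $z^*=x^*+\gamma\kappa I$ has $J_{\gamma B}z^*=x^*$ and $2x^*-z^*-\gamma Cx^*=x^*$. So it is a fixed point satisfying (SC), and $M=(I-\gamma P_\Omega)J$.

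Near $z^*$, the map $z\mapsto z-J_{\gamma B}z$ is $\gamma\kappa$ times the orthogonal polar factor of $z$. Hence $Jv=v$ exactly when $v$ is symmetric. If $Mv=v$, then comparing norms gives $Jv=v$, and so $P_\Omega v=0$ and $v=0$. By Proposition \ref{prop-regular}, $z^*$ is regular and attracts every run. Replacing $x^*$ by a large multiple makes $J$ close to $I$. Then $-5/7\notin\sigma(M)$, so the cap is noncritical by the proof of Theorem \ref{thm-inpainting}.

Let $E$ be the matrix unit at position $(1,1)$. Direct substitution gives $T(z^*+sE)=z^*-0.8sE$ for $|s|\le5$, so $\alpha_*=1/8$. Start from $z^0=z^1=z^*+E$. By (\ref{kick}) and induction, $z^k=z^*+s_kE$ with $|s_k|\le4$, and the signs of $s_k$ alternate for $k\ge1$. If all late steps were inactive, then $|s_{k+1}|=0.96|s_k|+0.16|s_{k-1}|$, which is incompatible with $s_k\to0$. So the run locks, and
$$
\alpha_k\to\frac18,\qquad \|z^k-z^*\|_F\sim\frac{\sqrt2}{k}.
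$$
Without inertia the error would be $0.8^{k-1}$. By Theorem \ref{thm-generic}(i), the runs from all nearby initial pairs lock too.
\end{example}

\subsection{Results and discussions}

The three parameter sets of \cite[Table 1]{CTY} all satisfy (\ref{relaxation}). Table \ref{cases} lists what Theorem \ref{thm-inpainting} gives for them. In Cases 1 and 2, a regular fixed point attracts every run. Case 3 has $\lambda=2-\gamma/2$, so there convergence remains an assumption.

\begin{table}[htbp]
\centering\small
\caption{Theorem \ref{thm-inpainting} for the parameters of \cite{CTY}, with $p=2$ and $\eps_k=1/k$.}\label{cases}
\vskip 2mm
\begin{tabular}{c|ccc|c|l}
\hline
Case&$\gamma$&$\lambda$&$\ab$&Bound in (\ref{relaxation})&Behaviour\\
\hline
1&$1.8$&$1$&$0.2$&$16/11$&linear, or $k\|z^k-z^{k-1}\|_F\to c\in(\sqrt5,\sqrt8\,]$\\
2&$1$&$0.3$&$0.5$&$1/2$&linear\\
3&$0.5$&$1.75$&$0.1$&$81/46$&linear\\
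\hline
\end{tabular}
\end{table}

Only Case 1 can lock, and it is the case in which the count of $980$ iterations was reported. We have not rerun that experiment, so the following comparison is a heuristic check and not a proof that it locked. The stopping test was $\|z^{k+1}-z^k\|_F\le10^{-5}\|z^k\|_F$. A locked run meets it at $k\approx10^5c/\|z^*\|_F$, so $k=980$ predicts that $\|z^*\|_F$ lies between $228$ and $289$.

This norm is not reported, but it can be estimated from a different experiment on the same image. For $80\%$ missing pixels and noise level $0.01$, \cite[Table 3]{CTY} gives the final signal-to-noise ratios $17.3369$ for inertia $0$, $17.3485$ for inertia $0.5$, and $17.3415$ for the online rule, which stopped at $k=887$. Linear interpolation suggests $\alpha_{887}\approx0.2$. The rule and the stopping test then give $\|z^k\|_F\approx10^5/(887\sqrt{0.2})\approx252$, which is inside the predicted range.

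\section{Conclusions and future works}

At a regular fixed point and for a noncritical cap, the online inertial three-operator splitting algorithm converges either linearly or exactly at the rate of its tolerance sequence. Slow convergence requires the cap to exceed the spectral threshold $\alpha_*$, and it is then the typical behaviour. When the destabilized eigenvalues are real and semisimple, as they are for constrained inpainting under (\ref{relaxation}), the rule drives the inertia to a value at which the linearized algorithm does not contract. Reducing the cap after each active step restores linear convergence.

Some questions remain open. We do not know whether $\{\alpha_k\}$ converges along every locked run when the Jacobian is normal with nonreal eigenvalues, as in Example \ref{ex-DR}. Example \ref{ex-nonnormal} shows that this fails without normality. Our results also do not cover the finitely many critical caps, nonisolated fixed points, or infinite-dimensional spaces.

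\end{document}
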